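# Mixtures of Pisot Self-Similar Sources: Fundamental Limits of Almost Lossless Linear Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Rényi information dimension of a finite mixture is the weighted sum of the dimensions of its components. We ask whether the fundamental limit of linear compression with Borel decoding obeys the same rule, and show that it does not. Consider a memoryless mixture of singular homogeneous self-similar distributions of Pisot type, such as Cantor distributions in integer bases. If no two bases have a common power, the limit is the *largest term* of the sum. It is attained by a dense $G_\delta$ set of matrices, whereas Lebesgue-almost every matrix needs the whole sum. We give the exact rate when commensurable bases and an absolutely continuous part are also present, together with finite-blocklength bounds that match up to ties. We also obtain self-similar sources, generated by ergodic processes, whose dimension is close to one and which are recovered from a single measurement at every blocklength. Finally, Fourier decay is shown to yield a converse for all linear encoders.**

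***Index Terms*—Analog compression, Baire category, compressed sensing, Pisot numbers, Rényi information dimension, self-similar measures.**

## I. Introduction

### A. Motivations From Analog Compression

Wu and Verdú [1] introduced the minimum rate $\mathsf R^*(\epsilon)$ of linear measurements from which a real-valued memoryless source can be recovered with block error probability $\epsilon$. They proved that it equals the information dimension $d(X)$ for discrete-continuous mixtures, and that it is at most $d(X)$ for self-similar sources under a separation condition. In both cases a random matrix achieves $d(X)$.

Mixtures behave simply in that theory. Information dimensions are averaged [1, Th. 2], and so are the rates achievable with Lipschitz decoders [1, Th. 20]. One therefore expects each component of a mixture to occupy its own share of the measurements. This paper asks whether *different components can use the same measurements*.

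### B. Sharing Measurements Between Bases

They can, and the reason is arithmetic. Let each source symbol be drawn, with equal probabilities, from the Cantor distributions in bases 3 and 4. We show that

$$d(X)=\tfrac12\log_32+\tfrac12\log_42\approx0.565,\qquad \mathsf R^*(\epsilon)=\tfrac12\log_32\approx0.315 .$$

The base-4 symbols are conveyed at no cost, although neither the encoder nor the decoder is told where they are. If base 4 is replaced by base 9, the information dimension *falls* to $0.473$, while $\mathsf R^*(\epsilon)$ *rises* to $0.473$.

To see the mechanism, let $Y$ and $Z$ be independent Cantor variables in bases 3 and 4, and suppose that $Y+tZ$ is observed. If $\omega=3^N+\eta$ and $\omega t=4^M+\eta'$, then

$$\mathrm e^{2\pi\mathrm i\omega(Y+tZ)}=\mathrm e^{2\pi\mathrm i(\eta Y+\eta'Z)}\;\mathrm e^{2\pi\mathrm i(3^NY+4^MZ)} .$$

The last factor depends only on remote digits and has nonzero mean. If nearly the same offsets $(\eta,\eta')$ occur at infinitely many scales, this factor can be averaged out, and one measurement discloses a second one.

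### C. Connections With Earlier Work

Random matrices are well understood. Achievability results in terms of Minkowski and Hausdorff dimension appear in [1]–[3], and converses for almost every matrix appear in [4]. Gutman and Śpiewak [5] prove, for a class of mixing sources, that Gaussian matrices cannot operate below the mean information dimension. Converses for *every* matrix are known for discrete-continuous mixtures [1] and analytic random vectors [2]. On the other hand, there are specially constructed measures with exceptional injective projections [2], [4], and sets of full dimension that avoid prescribed linear relations [6]. We know of no published evaluation of $\mathsf R^*(\epsilon)$ for the mixtures considered here.

Two works in fractal geometry are closest to ours. Nazarov, Peres and Shmerkin [7, Th. 4.1] used near-coincidences of Pisot frequencies and Baire's theorem to show that $Y+tZ$ is singular for a dense $G_\delta$ set of $t$. Rapaport [8] used frequency offsets to construct a planar self-similar measure with discrete slices in a residual set of directions, and suggested that the same holds in the example of [7]. We borrow both ideas. The new steps give unique recovery, for any number of coordinates and bases, with the component of each coordinate unknown, and with the optimal number of measurements.

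Our converse for self-similar components rests on dimension conservation, which is due to Furstenberg [9], Feng and Hu [10], and Falconer and Jin [11].

### D. Organization of the Paper

Section II lists notation, and Section III collects facts on self-similar distributions. The main results are stated in Section IV. Achievability is proved in Section V and the converses in Section VI. Section VII constructs the sources that need one measurement. Two lemmas are proved in the Appendixes.

## II. Notations

- $e(s)=\exp(2\pi\mathrm is)$ and $\hat\nu(s)=\int e(sx)\,\nu(\mathrm dx)$.
- $d(Z)=\lim_{s\to\infty}H(\lfloor sZ\rfloor)/\log s$ is the information dimension of a random vector $Z$, or of its distribution.
- For $T\subset\{1,\dots,n\}$, the symbols $x_T$, $\mathbf A_T$ and $P_T$ denote the subvector, the column submatrix and the marginal distribution indexed by $T$.
- Products and exponentials of vectors in $\mathbb R^m$ are componentwise, and $\mathbf 1=(1,\dots,1)$.
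- A property holds for *generic* $\mathbf A$ if it holds on a dense $G_\delta$ set. By Baire's theorem, countably many generic properties hold simultaneously on such a set.
- *Singular* means singular with respect to Lebesgue measure. Point masses are included.

## III. Self-Similar Distributions

### A. Definitions

*Definition 1:* A distribution on $\mathbb R^n$ is *homogeneous self-similar with base* $\theta>1$ if it is the law of

$$Z=\sum_{l\ge1}\xi_l\theta^{-l},\tag{1}$$

where the digits $\xi_l$ are i.i.d. and take finitely many values. No separation condition is imposed. Two bases $\theta,\theta'$ are *commensurable* if $\log\theta/\log\theta'\in\mathbb Q$.

Grouping digits replaces $\theta$ by any positive integer power. Hence independent variables of the form (1) with commensurable bases form a homogeneous self-similar vector.

*Definition 2 (Pisot Type):* A Pisot number is an algebraic integer $\theta>1$ whose other conjugates have modulus less than one. A distribution on $\mathbb R$ of the form (1) is of *Pisot type* if $\theta$ is a Pisot number and the digits lie in $u+v\mathbb Z[\theta]$ for some real $u$ and $v\neq0$.

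Examples include point masses, all distributions with i.i.d. digits in an integer base, and the Bernoulli convolution with the golden ratio as its base.

### B. Dimension

Every homogeneous self-similar distribution $\nu$ is *exact dimensional* [10], that is,

$$\lim_{r\downarrow0}\frac{\log\nu(B(x,r))}{\log r}=d(\nu)\qquad\text{for }\nu\text{-a.e. }x .$$

Absolutely continuous distributions on $\mathbb R$ are exact dimensional with dimension one, and exact dimensions add under products. A distribution of exact dimension $D$ is carried by a $\sigma$-compact set of Hausdorff dimension $D$, and gives no mass to sets of smaller dimension.

We use the following form of dimension conservation [9]–[11].

*Lemma 1:* Let $Z$ be homogeneous self-similar in $\mathbb R^n$ and let $\mathbf A\in\mathbb R^{k\times n}$. If $\mathbb P\{g(\mathbf AZ)=Z\}>0$ for some Borel $g$, then $k\ge d(Z)$.

*Proof:* See Appendix I. □

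### C. Nondecaying Frequencies

Erdős [12] discovered that Pisot bases can prevent Fourier decay. Brémont [13] showed that, in Pisot form, Fourier decay is equivalent to absolute continuity. We need nondecaying frequencies to be plentiful.

*Lemma 2:* Let $\nu$ be a singular distribution of the form (1), with Pisot base $\theta$ and digits in $\mathbb Z[\theta]$. For a dense set of $\gamma\in\mathbb R$, the functions $x\mapsto e(\gamma\theta^Nx)$ converge weakly in $L^2(\nu)$, as $N\to\infty$, to a nonzero constant.

*Proof:* See Appendix II. □

## IV. Definitions and Main Results

### A. Linear Compression of Mixtures

*Definition 3 [1]:* Let $X_1,X_2,\dots$ be i.i.d. with distribution $\mu$. For $\mathbf A\in\mathbb R^{k\times n}$, let

$$p_{\rm e}(\mathbf A)=\inf_{g\ \text{Borel}}\mathbb P\{g(\mathbf AX^n)\ne X^n\}.$$

The rate $\mathsf R^*(\epsilon)$ is the infimum of $R>0$ such that, for all large $n$, some $\lfloor Rn\rfloor\times n$ matrix and some Borel decoder have error probability at most $\epsilon$.

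We study finite or countable mixtures

$$\mu=p_0\mu_0+\sum_{j\ge1}p_j\mu_j,\tag{2}$$

where $\mu_0$ is absolutely continuous and each $\mu_j$, $j\ge1$, is homogeneous self-similar on $\mathbb R$ with base $\theta_j$. This allows an arbitrary discrete part. Put $d_0=1$ and $d_j=d(\mu_j)$. Let $\mathcal J$ be the partition of the indices $j\ge1$ into classes of commensurable bases, and define

$$d_{\rm sum}=p_0+\sum_{J\in\mathcal J}\sum_{j\in J}p_jd_j,\qquad d_{\max}=p_0+\max_{J\in\mathcal J}\sum_{j\in J}p_jd_j .\tag{3}$$

If $\lfloor X\rfloor$ and $(p_j)$ have finite entropy, then $d_{\rm sum}=d(X)$ by [1, Ths. 1 and 2].

We realize the source by drawing i.i.d. labels $W_i$ from $(p_j)$ and then drawing $X_i$ from $\mu_{W_i}$. The labels are unknown to the encoder and the decoder. Let

$$D_n=\sum_{i=1}^nd_{W_i},\qquad K_n=|\{i\le n:W_i=0\}|+\max_{J\in\mathcal J}\sum_{i\le n:\,W_i\in J}d_{W_i}.\tag{4}$$

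The following benchmark is a consequence of known projection and slicing theorems [3], [4], [14].

*Proposition 1 (Random Encoders):* For the source (2) and Lebesgue-a.e. $\mathbf A\in\mathbb R^{k\times n}$,

$$\mathbb P\{D_n>k\}\le p_{\rm e}(\mathbf A)\le\mathbb P\{D_n\ge k\}.$$

*Proof:* See Section V-C. □

Our main result replaces $D_n$ by $K_n$.

*Theorem 1 (Optimal Encoders: Finite Blocklength):* Consider the source (2), and let $n,k\ge1$.

1) Every $\mathbf A\in\mathbb R^{k\times n}$ satisfies
$$p_{\rm e}(\mathbf A)\ge\mathbb P\{K_n>k\}.\tag{5}$$
2) Suppose that each $\mu_j$, $j\ge1$, is singular and of Pisot type with base $\theta_j$. Then generic $\mathbf A\in\mathbb R^{k\times n}$ satisfies
$$p_{\rm e}(\mathbf A)\le\mathbb P\{K_n\ge k\}.\tag{6}$$

*Proof:* See Sections VI-A and V-C. □

Under the hypothesis of part 2), a generic matrix is thus exactly optimal whenever $\mathbb P\{K_n=k\}=0$.

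*Theorem 2 (Optimal Encoders: Rate):* Consider the source (2), and let $0<\epsilon<1$. Then $d_{\max}\le\mathsf R^*(\epsilon)\le d_{\rm sum}$. If each $\mu_j$, $j\ge1$, is singular and of Pisot type with base $\theta_j$, then

$$\mathsf R^*(\epsilon)=d_{\max}.\tag{7}$$

*Proof:* The empirical distribution of the labels converges a.s. in total variation. Hence $D_n/n\to d_{\rm sum}$ and $K_n/n\to d_{\max}$ a.s. Apply Proposition 1 and Theorem 1. □

When all bases are commensurable, the two bounds coincide. In particular, $\mathsf R^*(\epsilon)=d(X)$ for every homogeneous self-similar source. For these sources this supplies the converse to [1, Th. 7].

*Example 1:* Mix $m$ distributions on $[0,1]$ with equal weights, where the $j$th has i.i.d. nonuniform digits in the base given by the $j$th prime. Then $\mathsf R^*(\epsilon)<1/m$. If the digits are nearly uniform, $d(X)$ is nearly one, and random matrices give almost no compression.

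### B. A Single Self-Similar Source

In [1, Sec. III-E], a self-similar distribution is the image of a stationary ergodic process under the coding map of finitely many similarities, whose ratios may differ. In this larger class, the bound $\mathsf R^*(\epsilon)\le d(X)$ can be very far from tight.

*Theorem 3 (One Measurement):* For every $\delta>0$, there are real numbers $a_1,a_2,\dots$ and a distribution on $[0,1]$ with the following properties.

1) It is generated by a stationary ergodic process and finitely many similarities that have two distinct ratios and satisfy the open set condition.
2) $d(X)>1-\delta$.
3) For every $n$, the i.i.d. block $X^n$ is a.s. a Borel function of $\sum_{i\le n}a_iX_i$.

In particular, $\mathsf R^*(\epsilon)=0$ for all $\epsilon\ge0$.

*Proof:* See Section VII. □

### C. Sources With Fourier Decay

The sharing of measurements relies on nondecaying frequencies. In the opposite situation there is a converse that is additive over components.

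*Theorem 4 (Fourier Converse):* Let the source be memoryless with distribution $\sum_jp_j\mu_j$, where the $\mu_j$ are countably many arbitrary distributions on $\mathbb R$. Suppose that $\hat\mu_j\in L^{2/\alpha_j}(\mathbb R)$ with $0\le\alpha_j\le1$. Then, for $0<\epsilon<1$,

$$\mathsf R^*(\epsilon)\ge\sum_jp_j\alpha_j .$$

In particular, if $|\hat\mu(s)|=O(|s|^{-\alpha/2})$ with $\alpha\le1$, then $\mathsf R^*(\epsilon)\ge\alpha$.

*Proof:* See Section VI-B. □

*Remark 1:* The Pisot hypothesis cannot be dropped from (7). For Lebesgue-a.e. $\theta>2$, the singular law of $\sum_l\pm\theta^{-l}$ has power Fourier decay, by the Erdős–Kahane theorem [15]. Hence, for some $\alpha>0$, uncountably many of these laws have Fourier transforms in $L^{2/\alpha}$. An equal mixture of $m$ of them with pairwise incommensurable bases has $\mathsf R^*(\epsilon)\ge\alpha$, whereas $d_{\max}\le1/m$.

## V. Achievability

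### A. Auxiliary Results

Since the labels are unknown, the source vector must be distinguished from competitors that have a different distribution. We therefore work with pairs of measures.

*Definition 4:* Let $P,Q$ be distributions on $\mathbb R^n$. A *subcoupling* is a finite Borel measure $\lambda$ on pairs $(x,y)\in\mathbb R^n\times\mathbb R^n$ whose marginals are at most $P$ and $Q$, respectively. For matrices $\mathbf A,\mathbf B$ with $n$ columns, we say that $\mathbf A$ *reveals* $\mathbf B$ for $(P,Q)$, written $\mathbf A\succ\mathbf B$, if every subcoupling with $\mathbf Ax=\mathbf Ay$ a.e. also has $\mathbf Bx=\mathbf By$ a.e.

This relation is transitive, and the rows revealed by a given matrix form a linear space.

*Lemma 3:* If $\mathbf B(\mathbf A)$ depends continuously on $\mathbf A$, then $\{\mathbf A:\mathbf A\succ\mathbf B(\mathbf A)\}$ is a $G_\delta$ set.

*Proof:* The subcouplings form a tight and weakly closed family, which is therefore compact. By tightness,

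$$F(\mathbf A,\lambda)=\int\min\{1,\|\mathbf A(x-y)\|\}\,\mathrm d\lambda$$

is jointly continuous. For $r\in\mathbb N$, consider the matrices $\mathbf A$ such that some subcoupling has $F(\mathbf A,\lambda)=0$ and $F(\mathbf B(\mathbf A),\lambda)\ge1/r$. By compactness they form a closed set. The union of these sets over $r$ is the complement of the set in the lemma. □

The next lemma is the random projection argument of [1]–[3].

*Lemma 4:* Suppose that $P$ is carried by a $\sigma$-compact set $E$ of Hausdorff dimension less than $k$. Then, for any $Q$, the relation $\mathbf A\succ\mathbf I$ holds for Lebesgue-a.e. $\mathbf A\in\mathbb R^{k\times n}$, and also for generic $\mathbf A$.

*Proof:* Fix $y\in\mathbb R^n$ and $\delta,M>0$. Let $\|z\|\ge\delta$. If $\|\mathbf A\|\le M$ and $\operatorname{Ker}\mathbf A$ meets $B(z,r)$, then $\|\mathbf Az\|\le Mr$. Such matrices have Lebesgue measure $O(r^k)$, uniformly in $z$.

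The set $(E-y)\setminus B(0,\delta)$ can be covered by balls centered in it whose radii have $\sum r^k$ arbitrarily small. Letting $\delta\to0$ and $M\to\infty$ shows that $\operatorname{Ker}\mathbf A\cap(E-y)\subset\{0\}$ for a.e. $\mathbf A$.

The pairs $(\mathbf A,y)$ violating this inclusion form a $\sigma$-compact set. By Fubini's theorem, a.e. $\mathbf A$ satisfies the inclusion for $Q$-a.e. $y$, and hence reveals $\mathbf I$. These matrices are dense, so Lemma 3 gives the generic statement. □

Let $P^w$ be the conditional distribution of $X^n$ given $W^n=w$.

*Lemma 5:* Let $\mathcal W$ be a set of label vectors. If $\mathbf A\succ\mathbf I$ for $(P^w,\mu^n)$ for every $w\in\mathcal W$, then $p_{\rm e}(\mathbf A)\le\mathbb P\{W^n\notin\mathcal W\}$.

*Proof:* Draw $Y^n$ from the posterior distribution of $X^n$ given $\mathbf AX^n$, conditionally independently of $(W^n,X^n)$. Then $Y^n$ has law $\mu^n$, and $\mathbf AY^n=\mathbf AX^n$ a.s.

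The measure $\mathbb P\{(X^n,Y^n)\in\cdot\,,\ W^n=w\}$ is a subcoupling of $(P^w,\mu^n)$. Therefore $Y^n=X^n$ a.s. on $\{W^n\in\mathcal W\}$. On this event the posterior is thus a.s. the point mass at $X^n$. The decoder outputs the support point of the posterior when it is a point mass, and zero otherwise. □

### B. Separation of Bases by One Measurement

Let $P=\nu_1\times\cdots\times\nu_n$, where each $\nu_i$ is singular and of Pisot type. Partition the coordinates into classes $S_1,\dots,S_m$ of commensurable bases. For $v\in\mathbb R^m$ and a row $a\in\mathbb R^n$, let $v\circ a$ be the row with entries $v_ja_i$ for $i\in S_j$.

*Proposition 2:* Let $Q$ be any distribution on $\mathbb R^n$. For $(P,Q)$, a generic row $a$ reveals $v\circ a$ for all $v\in\mathbb R^m$.

Thus the single number $ax$ discloses each of the $m$ partial sums $a_{S_j}x_{S_j}$.

*Proof:* Applying the same invertible coordinatewise affine map to $P$ and $Q$ only rescales the entries of $a$. We may therefore assume that Lemma 2 applies to each $\nu_i$.

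Let $\beta_j$ be a common positive integer power of the bases in $S_j$. For $N\in\mathbb N^m$, write $\beta^N=(\beta_1^{N_1},\dots,\beta_m^{N_m})$. Product functions span a dense subspace of $L^2(P)$. Hence Lemma 2 gives a dense set $\Gamma$ of rows such that, for each $\gamma\in\Gamma$,

$$\chi_N(x):=e\big((\beta^N\circ\gamma)x\big)\ \longrightarrow\ c_\gamma\ne0\quad\text{weakly in }L^2(P)\tag{8}$$

as $\min_jN_j\to\infty$. Here $c_\gamma$ is a constant.

*Step 1: The attainable ratios.* Let $\Lambda=\prod_j(\log\beta_j)\mathbb Z$. The closure of the line $\mathbb R\mathbf 1$ in $\mathbb R^m/\Lambda$ is a subtorus. It equals $(V+\Lambda)/\Lambda$ for a linear subspace $V$ containing $\mathbf 1$.

For $i\ne j$, the ratio $\log\beta_i/\log\beta_j$ is irrational. By Kronecker's theorem, the subtorus projects onto the two-dimensional torus with coordinates $i,j$. Consequently,

$$\text{for all }i\ne j\text{ there is }v\in V\text{ with }v_i\ne v_j.\tag{9}$$

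Put $G=\exp(V+\Lambda)$. This is a closed subgroup of $(0,\infty)^m$, and hence a Baire space. In a compact group, a one-parameter semigroup has the same closure as the corresponding one-parameter group. Therefore every $t\in G$ is a limit of points $s\beta^N$ with $s\downarrow0$. Along such a sequence, $\min_jN_j\to\infty$.

*Step 2: Two sequences of frequencies.* Fix $\gamma\in\Gamma$ and $v\in V$. The unit ball of $L^2(Q)$ is weakly compact and metrizable; let $\Delta$ be a metric for its weak topology. We claim that, for generic $t\in G$, there are $\omega_r,\omega'_r>0$ and $N_r,N'_r\in\mathbb N^m$, with all coordinates of $N_r,N_r'$ tending to infinity, such that

$$\omega_rt-\beta^{N_r}\to0,\qquad\omega'_rt-\beta^{N'_r}\to vt,\qquad\Delta(\chi_{N_r},\chi_{N'_r})\to0.\tag{10}$$

Fix $r\in\mathbb N$. Partition $\mathbb N^m$ into finitely many cells, within each of which $\Delta(\chi_N,\chi_{N'})<1/r$. For a cell $C$, let $G_C$ be the set of limits in $G$ of points $s\beta^N$ with $s\downarrow0$ and $N\in C$. These finitely many closed sets cover $G$ by Step 1, so the union of their interiors is dense in $G$.

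For $u\in V$, define the open set

$$O(C,u)=\big\{t\in G:\ \|\omega t-\beta^N-ut\|<1/r\ \text{ for some }\omega>0\text{ and }N\in C\text{ with }\min_jN_j>r\big\}.$$

Its closure contains $G_C$. Indeed, suppose that $s\beta^N\to t$ with $s\downarrow0$ and $N\in C$. Then $t'=s\beta^N\exp(su)$ lies in $G$ and tends to $t$, and

$$\frac{t'}s-\beta^N-ut'=t'\Big(\frac{\mathbf 1-\exp(-su)}{s}-u\Big)\to0 .$$

Hence $O(C,0)$ and $O(C,v)$ are both dense in the interior of $G_C$. Since they are open, so is their intersection. It follows that

$$O_r=\bigcup_C\big(O(C,0)\cap O(C,v)\big)$$

is open and dense in $G$. Every $t\in\bigcap_rO_r$ satisfies the claim.

*Step 3: Weak limits.* Take $t$ satisfying (10), and set $a=t\circ\gamma$. After passing to a subsequence, $\chi_{N_r}$ and $\chi_{N'_r}$ converge weakly in $L^2(Q)$ to the same function $\chi$.

Let $\lambda$ be a subcoupling with $ax=ay$ a.e. Then

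$$e(\omega_rax)=e(\omega_ray),\qquad e(\omega'_rax)=e(\omega'_ray)\qquad\lambda\text{-a.e.}\tag{11}$$

By (10), the differences

$$e(\omega_raz)-\chi_{N_r}(z)\qquad\text{and}\qquad e(\omega'_raz)-\chi_{N'_r}(z)\,e\big((v\circ a)z\big)$$

are bounded and tend to zero for every $z\in\mathbb R^n$. The two coordinate projections induce contractions from $L^2(P)$ and $L^2(Q)$ into $L^2(\lambda)$, and these preserve weak convergence. Taking weak limits in (11) and using (8), we obtain

$$c_\gamma=\chi(y),\qquad c_\gamma\,e\big((v\circ a)x\big)=\chi(y)\,e\big((v\circ a)y\big)\qquad\lambda\text{-a.e.}$$

Since $c_\gamma\neq0$, it follows that $(v\circ a)(x-y)\in\mathbb Z$ a.e.

For generic $t\in G$, this conclusion holds for both $v$ and $\sqrt2\,v$. Then $(v\circ a)(x-y)=0$ a.e., that is, $a\succ v\circ a$. Such $t$ exist arbitrarily close to $\mathbf 1$, so such rows $a$ exist arbitrarily close to $\gamma$. Since $\Gamma$ is dense, Lemma 3 yields

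$$\text{for each }v\in V,\ \text{ a generic row }a\text{ reveals }v\circ a.\tag{12}$$

*Step 4: From $V$ to $\mathbb R^m$.* Let $\mathcal A$ be the set of $v\in\mathbb R^m$ such that a generic row $a$ reveals $v\circ a$. It is a linear space, and it contains $V$ by (12).

Let $u,v\in\mathcal A$, and suppose first that $v$ has no zero entry. Then $a\mapsto v\circ a$ is a homeomorphism, so generic $a$ satisfies

$$a\ \succ\ v\circ a\ \succ\ u\circ(v\circ a).$$

Thus $uv\in\mathcal A$. Adding a multiple of $\mathbf 1$ to $v$ removes the restriction on its entries.

Hence $\mathcal A$ is a subalgebra of $\mathbb R^m$ that contains $\mathbf 1$ and, by (9), separates coordinates. Therefore $\mathcal A=\mathbb R^m$. Intersecting the generic sets for a basis of $\mathbb R^m$ completes the proof. □

*Remark 2:* We have $V=\mathbb R^m$ only if the numbers $1/\log\beta_j$ are linearly independent over $\mathbb Q$. Step 4 avoids this question of transcendence theory.

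### C. Proofs

*Proof of Theorem 1, Part 2):* Fix a label vector $w$ for which $K_n<k$. Let $P=P^w$ and $Q=\mu^n$. Let $T=\{i:w_i=0\}$, and let $S$ be its complement, with commensurability classes $S_1,\dots,S_m$. Put $k'=k-|T|\ge1$. Each $P_{S_j}$ has exact dimension less than $k'$.

A generic $\mathbf A'\in\mathbb R^{k'\times|S|}$ has the following two properties.

- Each of its rows satisfies Proposition 2 for $(P_S,Q_S)$.
- $\mathbf A'_{S_j}\succ\mathbf I$ for $(P_{S_j},Q_{S_j})$ for each $j$, by Lemma 4.

Consider a subcoupling of $(P,Q)$ with $\mathbf A'x_S=\mathbf A'y_S$ a.e. The first property gives $\mathbf A'_{S_j}x_{S_j}=\mathbf A'_{S_j}y_{S_j}$ a.e. for every $j$. The second then gives $x_S=y_S$ a.e. (This is vacuous if $S$ is empty.)

List the columns in $T$ first. It follows that

$$\mathbf U\begin{bmatrix}\mathbf I&\mathbf B\\ \mathbf 0&\mathbf A'\end{bmatrix}\succ\mathbf I\tag{13}$$

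for every invertible $\mathbf U$, every $\mathbf B$, and generic $\mathbf A'$. Every matrix whose columns in $T$ are independent has the form in (13) for some $\mathbf A'$. Hence the matrices that reveal $\mathbf I$ are dense, and by Lemma 3 they are generic.

There are countably many label vectors. So a generic $\mathbf A$ reveals $\mathbf I$ for $(P^w,\mu^n)$ simultaneously for all $w$ with $K_n<k$. Lemma 5 gives (6). □

*Proof of Proposition 1:* Given the labels, $X^n$ has exact dimension $D_n$. The upper bound follows from Lemmas 4 and 5.

For the lower bound we use the slicing theorem of Järvenpää and Mattila [14], in the form of [4, Th. 3.3]. Suppose that a compactly supported finite measure on $\mathbb R^n$ gives no mass to sets of Hausdorff dimension below $D$, where $D>k$. Then, for a.e. $\mathbf A\in\mathbb R^{k\times n}$, almost all its conditional measures given $\mathbf Ax$ give no mass to sets of dimension below $D-k$. In particular, they have no atoms.

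Apply this to the restrictions of $P^w$ to an increasing sequence of balls. For a.e. $\mathbf A$, every decoder fails a.s. on $\{D_n>k\}$. □

## VI. Converses

### A. Self-Similar Mixtures

*Proof of Theorem 1, Part 1):* Suppose that a decoder succeeds with positive probability given $W^n=w$. It suffices to show that $K_n\le k$ for this $w$.

Let $T=\{i:w_i=0\}$, and let $S=\{i:w_i\in J\}$ for a class $J\in\mathcal J$. By Fubini's theorem, the coordinates outside $T\cup S$ can be fixed so that the success probability stays positive. We obtain a Borel set $E$ on which $(x_T,x_S)$ is a Borel function of $\mathbf A_Tx_T+\mathbf A_Sx_S$. Since $\mu_0$ is absolutely continuous, $(\mathrm{Leb}\times P^w_S)(E)>0$.

The matrix $\mathbf A_T$ is injective. Otherwise, take $0\ne z\in\operatorname{Ker}\mathbf A_T$. The set $E$ would meet every line in the direction $(z,0)$ at most once, and would be null.

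After invertible row operations, the measurements therefore take the form

$$(x_T+\mathbf Bx_S,\ \mathbf A'x_S),$$

where $\mathbf A'$ has $k-|T|$ rows. The map $(x_T,x_S)\mapsto(x_T+\mathbf Bx_S,x_S)$ preserves $\mathrm{Leb}\times P^w_S$. Hence, for some $y$, the set

$$\{x_S:(y-\mathbf Bx_S,x_S)\in E\}$$

has positive $P^w_S$-measure. On this set, $x_S$ is a Borel function of $\mathbf A'x_S$.

Since $P^w_S$ is homogeneous self-similar, Lemma 1 gives $k-|T|\ge\sum_{i\in S}d_{w_i}$. Maximizing over $J$ gives $K_n\le k$. □

### B. Fourier Decay

The estimate (14) below is the elementary rank-one case of the finiteness criterion for the Brascamp–Lieb inequality [16].

*Proof of Theorem 4:* Introduce labels as before and condition on them. The $X_i$ are then independent, with laws $\nu_i$ such that $\hat\nu_i\in L^{2/\kappa_i}$, where $\kappa_i=\alpha_{w_i}$. We show that every decoder for $\mathbf A\in\mathbb R^{k\times n}$ fails a.s. if $\sum_i\kappa_i>k+1$. The rate bound then follows from the law of large numbers.

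Append to $\mathbf A$ a row $b$ that increases the rank of every $\mathbf A_T$ with $\operatorname{rank}\mathbf A_T<|T|$. This only requires $b$ to avoid finitely many proper subspaces. Let $\rho(T)$ be the rank of the columns in $T$ of the enlarged matrix.

Choose an inclusion-minimal set $S$ with $\sum_{i\in S}\kappa_i>\rho(S)$. By minimality, $\kappa_i>0$ on $S$. Since $|S|>\rho(S)\ge\operatorname{rank}\mathbf A_S$, the choice of $b$ gives

$$r:=\rho(S)=\operatorname{rank}\mathbf A_S+1 .$$

Let $\mathbf H$ be the $r\times|S|$ matrix whose rows are a basis of the row space of $\mathbf A_S$, followed by $b_S$. Denote its columns by $h_i$.

Set $c_i=r\kappa_i/\sum_{l\in S}\kappa_l$, so that $0<c_i<\kappa_i$. By minimality, $\sum_{i\in T}c_i\le\rho(T)$ for all $T\subset S$, with equality for $T=S$. By Edmonds' theorem [17], these conditions imply that $c=\sum_B\tau_B\mathbf 1_B$ is a convex combination of indicators of sets $B$ with $\mathbf H_B$ invertible. Hölder's inequality gives

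$$\int_{\mathbb R^r}\prod_{i\in S}|\hat\nu_i(h_i\cdot s)|^2\,\mathrm ds\ \le\ \prod_B\Big(\frac1{|\det\mathbf H_B|}\prod_{i\in B}\int_{\mathbb R}|\hat\nu_i|^{2/c_i}\Big)^{\tau_B}<\infty.\tag{14}$$

By Plancherel's theorem, $\mathbf HX_S$ has a density on $\mathbb R^r$.

Now fix the coordinates outside $S$. Whenever decoding succeeds, the last coordinate of $\mathbf HX_S$ equals a fixed Borel function of the other $r-1$. A graph is Lebesgue-null, so this event has probability zero.

For the last assertion of the theorem, note that the stated decay gives $\hat\mu\in L^{2/\alpha'}$ for all $0<\alpha'<\alpha$. □

## VII. Compression to a Single Measurement

We let the base vary from digit to digit. Periodic sequences of bases give the sources of Theorem 1, and a second category argument passes to an ergodic sequence.

*Proof of Theorem 3:* Choose an integer $q$ with $\log q/\log(2q+1)>1-\delta$. For $u\in\{0,\dots,q-1\}$, define

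$$F_{2q,u}(x)=\frac{x+u}{2q},\qquad F_{2q+1,u}(x)=\frac{x+u+q+1}{2q+1}.$$

These maps send $(0,1)$ to disjoint subintervals of $(0,1)$, so the open set condition holds.

Let $\mathcal M$ be the compact metrizable space of stationary distributions on $\{2q,2q+1\}^{\mathbb N}$. For $\pi\in\mathcal M$, let $(b_l)$ have law $\pi$, and let $(u_l)$ be an independent sequence of i.i.d. uniform digits. Denote by $\mu_\pi$ the law of

$$X=\lim_{l\to\infty}F_{b_1,u_1}\circ\cdots\circ F_{b_l,u_l}(0).$$

The map $\pi\mapsto\mu_\pi$ is weakly continuous. If $\pi$ is ergodic, so is the process $(b_l,u_l)$. In that case $d(X)$ is its entropy rate divided by $\mathbb E\log b_1$ [1, Th. 3], and hence

$$d(X)\ge\frac{\log q}{\log(2q+1)}>1-\delta .$$

We use two theorems of Parthasarathy [18]: the uniform measures on periodic orbits are dense in $\mathcal M$, and the ergodic measures form a dense $G_\delta$ set.

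For $(\pi,a)\in\mathcal M\times\mathbb R^{\mathbb N}$, with $X_i$ i.i.d. of law $\mu_\pi$, define

$$\mathsf m_n(\pi,a)=\inf_g\ \mathbb E\Big\|X^n-g\Big(\sum_{i\le n}a_iX_i\Big)\Big\|_2^2 .$$

The infimum is the same over Borel functions and over bounded continuous functions. Therefore $\mathsf m_n$ is upper semicontinuous, and $\{\mathsf m_n<1/r\}$ is open for all $n,r\in\mathbb N$. We show that this set is also dense.

Fix a word $z$ over $\{2q,2q+1\}$ and an integer $m>rn^3$. For $1\le j\le m$, let the word $z_j$ consist of $M$ copies of $z$, then $j$ symbols $2q$, then one symbol $2q+1$. Let $\theta_j$ be the product of the symbols of $z_j$. These products have the same positive exponent of $2q+1$ and distinct exponents of $2q$. Since $2q$ and $2q+1$ are coprime, the $\theta_j$ are pairwise incommensurable.

Let $\pi'$ be the average of the periodic measures of $z_1,\dots,z_m$. As $M\to\infty$, it converges to the periodic measure of $z$.

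Given that $(b_l)$ is a particular shift of $z_jz_j\cdots$, the variable $X$ has i.i.d. integer digits in base $\theta_j$. These digits take $q^{|z_j|}<\theta_j$ values. The conditional law is therefore singular, of Pisot type, and of dimension less than one.

Thus $\mu_{\pi'}$ satisfies the hypothesis of Theorem 1, part 2), with $m$ classes of weight $1/m$ each. If the $n$ labels fall in distinct classes, then $K_n<1$. By (6) with $k=1$, generic $(a_1,\dots,a_n)$ has error probability at most $n^2/m$. Restricting the decoder output to $[0,1]^n$ gives

$$\mathsf m_n(\pi',a)\le n^3/m<1/r .$$

This proves density.

By Baire's theorem, there is a pair $(\pi,a)$ with $\pi$ ergodic and $\mathsf m_n(\pi,a)=0$ for all $n$. For this pair, $X^n=\mathbb E[X^n\mid\sum_{i\le n}a_iX_i]$ a.s. for every $n$. □

## VIII. Concluding Remarks

For mixtures of singular sources of Pisot type, the costs of commensurable components add, while incommensurable components share their measurements. An absolutely continuous part is always paid for in full. Whenever $d_{\max}<d_{\rm sum}$, random coding with absolutely continuous matrix ensembles is strictly suboptimal, and Baire category takes its place as the achievability technique.

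The gain concerns exact measurements, and we make no claim of robustness to noise. By [1, Th. 9], a decoder that operates below a finite information dimension cannot be Lipschitz. For the sources in (7) with $d_{\max}<d(X)<\infty$, the inequality between the linear-encoder and Lipschitz-decoder rates in [1, eq. (75)] is therefore strict.

We have not determined whether any of the gain survives with Hölder decoders. The exact rate also remains open for general mixtures with non-Pisot bases, and for self-similar sources with unequal ratios driven by a memoryless process.

## Appendix I: Proof of Lemma 1

We first show that $Z$ is a.s. a Borel function of $\mathbf AZ$. Let $\delta>0$. By martingale convergence, there is a string of $m$ initial digits given which $g$ succeeds with probability greater than $1-\delta$. Given this string, $Z=z+\theta^{-m}Z'$, where $z$ is constant and $Z'$ has the law of $Z$. Hence

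$$y\mapsto\theta^m\big(g(\mathbf Az+\theta^{-m}y)-z\big)$$

is a decoder for $Z$ with error probability less than $\delta$. So $Z$ is a limit in probability of Borel functions of $\mathbf AZ$, which proves the assertion.

Next we derive the projection entropy formula of [10]: for every matrix $\mathbf B$,

$$d(\mathbf BZ)\log\theta=I(\xi_1;\mathbf BZ).\tag{15}$$

Let $U$ be independent of the digits and uniform on the unit cube. Put $I_m=I(\mathbf BZ;\theta^m\mathbf BZ+U)$. Then $I_m=H(\lfloor\theta^m\mathbf BZ\rfloor)+O(1)$, because each of $\lfloor\theta^m\mathbf BZ\rfloor$ and $\lfloor\theta^m\mathbf BZ+U\rfloor$ determines the other up to boundedly many values, and $I_m=h(\theta^m\mathbf BZ+U)\le H(\lfloor\theta^m\mathbf BZ+U\rfloor)$.

The chain rule and self-similarity give

$$I_m=I(\xi_1;\mathbf BZ+\theta^{-m}U)+I_{m-1}.$$

The first term on the right tends to $I(\xi_1;\mathbf BZ)$, by data processing and lower semicontinuity of mutual information. Dividing $I_m$ by $m$ yields (15).

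Since $\mathbf AZ$ and $Z$ determine each other a.s., (15) gives $d(Z)=d(\mathbf AZ)\le k$. □

## Appendix II: Proof of Lemma 2

Let $Z$ be as in (1), and put $\phi(s)=\mathbb E\,e(s\xi_1)$. Let $\|s\|_*$ be the largest distance from $s\xi$ to $\mathbb Z$ over all digit values $\xi$. This quantity is subadditive, and $\|s\|_*<1/4$ implies $\phi(s)\ne0$.

Let $\mathcal R=\mathbb Z[\theta,\theta^{-1}]$, which is dense in $\mathbb R$. Traces of algebraic integers are integers. Hence, for $\gamma\in\mathcal R$, the Pisot property implies that $\|\gamma\theta^l\|_*\to0$ exponentially as $l\to\pm\infty$. The product

$$\Phi(\gamma)=\prod_{l\in\mathbb Z}\phi(\gamma\theta^l)$$

therefore converges absolutely, and vanishes only if one of its factors does.

*Weak convergence.* If $f$ depends only on $\xi_1,\dots,\xi_m$, then as $N\to\infty$,

$$\mathbb E\big[f\,e(\gamma\theta^NZ)\big]=\mathbb E\Big[f\prod_{l=1}^me(\gamma\theta^{N-l}\xi_l)\Big]\prod_{l<N-m}\phi(\gamma\theta^l)\ \to\ \mathbb E[f]\,\Phi(\gamma).$$

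Such $f$ are dense in $L^2$, so $e(\gamma\theta^NZ)\to\Phi(\gamma)$ weakly. It remains to show that $\{\gamma\in\mathcal R:\Phi(\gamma)\ne0\}$ is dense.

*One nonzero frequency (cf. [13]).* Suppose that $\Phi$ vanishes on $\mathbb Z[\theta]\setminus\{0\}$. Extend the digits to a two-sided i.i.d. sequence. Let $\sigma$ range over the embeddings of $\mathbb Q(\theta)$ into $\mathbb C$ other than the identity. For $\gamma\in\mathbb Z[\theta]$, define the real random variable

$$Y(\gamma)=\gamma Z-\sum_\sigma\sigma(\gamma)\sum_{l\le0}\sigma(\xi_l\theta^{-l}).$$

It is additive in $\gamma$. By integrality of traces, $\mathbb E\,e(Y(\gamma))=\Phi(\gamma)$.

Let $h$ be the degree of $\theta$. By our supposition, $(Y(1),Y(\theta),\dots,Y(\theta^{h-1}))$ is uniform modulo $\mathbb Z^h$. It is therefore absolutely continuous on $\mathbb R^h$. Write

$$\psi(t)=\prod_\sigma(t-\sigma(\theta))=\sum_{r<h}\psi_rt^r,$$

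which has real coefficients. Then $\sum_r\psi_rY(\theta^r)=\psi(\theta)Z$, and $\psi(\theta)\ne0$. Thus $Z$ is absolutely continuous, a contradiction. Hence $\Phi(\gamma_0)\ne0$ for some nonzero $\gamma_0\in\mathbb Z[\theta]$.

*Density.* Fix $\gamma\in\mathcal R$. Choose $r$ such that $\|\gamma\theta^l\|_*$ and $\|\gamma_0\theta^l\|_*$ are less than $1/8$ for $|l|>r$. The factors of $\Phi(\gamma+\gamma_0\theta^{-M})$ are $\phi(\gamma\theta^l+\gamma_0\theta^{l-M})$. For large $M$, none of them vanishes:

- If $|l|>r$ and $|l-M|>r$, the argument $s$ satisfies $\|s\|_*<1/4$.
- If $|l|\le r$, the argument tends to $\gamma\theta^l$ without equaling it, and the zeros of the entire function $\phi$ are isolated.
- If $l=M+l'$ with $|l'|\le r$, the factor tends to $\phi(\gamma_0\theta^{l'})\ne0$.

Hence $\Phi(\gamma+\gamma_0\theta^{-M})\ne0$ for all large $M$. These points converge to $\gamma$, which completes the proof. □
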